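\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}

\title{\Large\bf A Short Proof of Passivity and Convergence\\
for Constrained Optimization Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kosaraju, Chinde, Pasumarthy, Kelkar and Singh showed that the primal-dual
gradient dynamics of a strictly convex program with equality and inequality
constraints are passive with respect to differentiated port variables, and that
the unforced trajectories converge to the optimum. This paper gives an elementary
proof of both statements. First, passivity follows by comparing a trajectory with
its own time shift. Next, we subtract a linear function of the multipliers from
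the Lagrangian. The derivative of the result is minus the squared speed, plus an
error that vanishes at the primal optimum. Finally, a multiple of the squared
distance to a saddle point absorbs this error, and convergence follows. The proof
uses no invariance principle, no well-posedness theory for discontinuous systems
and no second derivatives. When the Hessian of the cost is positive definite, it
also shows that the speed is $o(t^{-1/2})$.
\end{abstract}

\section{Introduction}

A constrained convex program can be solved in continuous time by letting the
decision variable descend, and the multipliers ascend, along the gradient of the
Lagrangian \cite{kose,ahu}. The multipliers of the inequality constraints are kept
nonnegative by a projection, which makes the vector field discontinuous. It is
classical that the distance to a saddle point never increases. The difficulty is
that this distance need not decrease strictly, and that the usual form of
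LaSalle's theorem does not apply to a discontinuous field.

In \cite{fp}, the authors combined a Krasovskii function with an invariance
principle for hybrid automata. In \cite{cmc}, it was shown that a hypothesis of
that principle can fail, and convergence was proved by an invariance principle for
Carath\'eodory solutions. Later treatments also pass through limit sets, using
maximal monotone mappings \cite{goebel} (which cover nonsmooth problems too),
projected dynamical systems \cite{hauswirth} or observability certificates
\cite{you}. For strongly convex costs, a discontinuous strict Lyapunov function is
given in \cite{cmlc}. In \cite{source}, Kosaraju et al.\ wrote the dynamics as a
Brayton-Moser system interconnected with a switched system. Their main result
\cite[Proposition~3.4]{source} states that the interconnection is passive with
differentiated port variables, a property now called Krasovskii passivity
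\cite{kks}, and that its unforced trajectories converge to the optimum. Their
proof uses one storage function for each switching mode and a hybrid invariance
principle.

\subsection*{Motivation and contributions}

The invariance argument is short only once its prerequisites are in place. Written
out in full, as in \cite[Section~4]{cmc}, it recasts the equations as a projected
dynamical system, establishes existence, uniqueness and continuous dependence,
deduces that limit sets are invariant, applies an invariance principle, and
identifies the largest invariant set. We replace these five steps by one
application of the chain rule (Proposition~\ref{prop:W}) and a comparison of two
continuous functions on a ball. We also prove passivity without following the
sequence of switching modes, which \cite{source} takes to be finite on the
intervals considered. The outcome is the whole of
\cite[Proposition~3.4]{source}, for data that are only continuously
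differentiable.

The closest earlier argument is that of Niederl\"ander
\cite[Theorem~3.1]{nied}. For affine equality constraints and a strongly convex
cost, he proves convergence, and a speed of order $o(t^{-1/2})$, by
differentiating the Lagrangian along the flow. He attributes the resulting
identity to \cite{venets,flam}, and uses strong convexity to control the primal
velocity in it. Our contribution is a shift of the Lagrangian that lets us control
the dual velocity instead. This accommodates the projection and needs only strict
convexity.

The other ingredients are known, and are proved here where they are needed.
Proposition~\ref{prop:inc} expresses the monotonicity of saddle operators
\cite{rock}, read as incremental passivity in \cite{stegink}. Comparing a
trajectory with its time shift is a standard device for contraction semigroups
\cite{brezis}. Adding an auxiliary function to a large multiple of a weak Lyapunov
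function is Matrosov's idea; see \cite{mm}. The last step, from a cluster point to
a limit, is the Fej\'er--Opial argument \cite{opial}.

\section{Preliminaries}

\subsection*{Passivity and the mixed potential}

Inputs and trajectories are locally absolutely continuous functions on
$[0,\infty)$. Differential equations and inequalities are required to hold almost
everywhere. A $C^1$ function of a trajectory is again locally absolutely
continuous, so such inequalities can be integrated. A system is \emph{passive}
with port variables $(a,b)$ and storage $S\ge0$ if, along every trajectory,
\begin{equation}\label{eq:passive}
S(t_2)-S(t_1)\le\int_{t_1}^{t_2}a^\top b\,dt
\qquad\text{for all }0\le t_1\le t_2 .
\end{equation}

A Brayton-Moser system \cite{bm} has the form $-\tau_x\dot x=\nabla_xP$,
$\tau_w\dot w=\nabla_wP$, with $\tau_x,\tau_w$ positive definite. Its mixed
potential $P$ satisfies
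$\dot P=-\dot x^\top\tau_x\dot x+\dot w^\top\tau_w\dot w$. The purpose of the shift
in Section~\ref{sec:W} is to reverse the sign of the second term.

\section{Passivity based analysis of the optimization problem}

Consider the problem
\begin{equation}\label{eq:problem}
\begin{aligned}
&\underset{x\in\R^n}{\text{minimize}} && f(x)\\
&\text{subject to} && h(x)=0,\qquad g_i(x)\le0,\quad i=1,\dots,p .
\end{aligned}
\end{equation}
Collect the constraints in $c=(h,g)$ and the multipliers in $w=(\lambda,\mu)$, and
put $z=(x,w)$. The Lagrangian, which plays the role of the mixed potential, is
$\Lag(z)=f(x)+w^\top c(x)$. The Karush-Kuhn-Tucker (KKT) conditions are
\begin{equation}\label{eq:kkt}
\nabla_x\Lag(z)=0,\quad h(x)=0,\quad g(x)\le0,\quad \mu\ge0,\quad
\mu^\top g(x)=0 .
\end{equation}
We assume throughout that
\begin{itemize}
\item[(i)] $f$ is $C^1$ and strictly convex, $h:\R^n\to\R^m$ is affine, and each
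$g_i$ is $C^1$ and convex;
\item[(ii)] there is a KKT point $z^*=(x^*,w^*)$.
\end{itemize}
Assumption (ii) holds in the setting of \cite{source}, where an optimal solution
exists and Slater's condition is satisfied, that is, some feasible point satisfies
all non-affine inequalities strictly \cite[Sections~5.2.3 and~5.5.3]{boyd}. The
multiplier $w^*$ need not be unique. The point $x^*$ is the unique solution of
\eqref{eq:problem}, since $f(x)\ge\Lag(x,w^*)>\Lag(x^*,w^*)=f(x^*)$ for every
feasible $x\ne x^*$.

The two subsystems of \cite{source} are
\[
-\tau_x\dot x=\nabla f(x)+\sum_j\lambda_j\nabla h_j(x)+u,\qquad
\tau_\lambda\dot\lambda=h(x),
\]
and
\[
\tau_{\mu_i}\dot\mu_i=(g_i(\tilde u))^+_{\mu_i},\qquad
\tilde y=\sum_i\mu_i\nabla g_i(\tilde u),\qquad \mu\ge0 .
\]
Here $\tau_x,\tau_\lambda$ are symmetric positive definite matrices and
$\tau_{\mu_i}>0$. The projection $(a)^+_b$ equals $0$ if $b=0$ and $a<0$, and
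equals $a$ otherwise. The interconnection $\tilde u=x$, $u=\tilde y+v$, with
external input $v(t)\in\R^n$, gives
\begin{equation}\label{eq:dyn}
-\tau_x\dot x=\nabla_x\Lag(z)+v,\qquad
\tau_\lambda\dot\lambda=h(x),\qquad
\tau_{\mu_i}\dot\mu_i=(g_i(x))^+_{\mu_i}.
\end{equation}
For $v=0$ these are the primal-dual gradient dynamics of \eqref{eq:problem}, and
every KKT point is a constant trajectory. As in \cite{source}, the results concern
an arbitrary trajectory. The existence of trajectories is classical
\cite{brezis,cmc} and is not used in the proofs.

At \emph{every} time $t$, we let $\dot z(t)$ denote the velocity prescribed by
\eqref{eq:dyn}. We set
$\tau_w=\operatorname{diag}(\tau_\lambda,\tau_{\mu_1},\dots,\tau_{\mu_p})$ and
\[
\|z\|^2=x^\top\tau_xx+w^\top\tau_ww,\qquad S(t)=\tfrac12\|\dot z(t)\|^2 .
\]
Thus $S(t)$ is a function of $z(t)$ and $v(t)$. It equals the storage function
that \cite{source} assigns to the mode active at time $t$.

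\subsection{Inequality constraints}

Let $\nu=\tau_w\dot w-c(x)$ be the correction made by the projection. For each
$i$, either $\tau_{\mu_i}\dot\mu_i=g_i(x)$, or else $\mu_i=\dot\mu_i=0>g_i(x)$.
Hence
\begin{equation}\label{eq:nu}
\nu\in\{0\}^m\times[0,\infty)^p,\qquad w^\top\nu=0,\qquad \dot w^\top\nu=0 .
\end{equation}
The first two relations lead to incremental passivity. Put
\[
d(x,\hat x)=(x-\hat x)^\top\bigl(\nabla f(x)-\nabla f(\hat x)\bigr).
\]
By (i), $d$ is continuous, and $d(x,\hat x)>0$ whenever $x\neq\hat x$.

\begin{proposition}\label{prop:inc}
If $z$ and $\hat z$ are trajectories of \eqref{eq:dyn} with inputs $v$ and
$\hat v$, then
\begin{equation}\label{eq:inc}
\frac{d}{dt}\,\tfrac12\|z-\hat z\|^2\le-d(x,\hat x)-(v-\hat v)^\top(x-\hat x).
\end{equation}
\end{proposition}

The Appendix contains the proofs for this section. For $v=\hat v=0$ and
$\hat z\equiv z^*$, the proposition says that $V=\frac12\|z-z^*\|^2$ satisfies
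\begin{equation}\label{eq:V}
\dot V\le-d(x,x^*).
\end{equation}

\subsection{The shifted mixed potential}\label{sec:W}

Inequality \eqref{eq:V} guarantees progress while $x$ is away from $x^*$. The
third relation in \eqref{eq:nu} provides a function that makes progress while $x$
is near $x^*$. Define
\[
W(z)=\Lag(z)-2w^\top c(x^*),\qquad
r(x)=2\bigl(c(x)-c(x^*)\bigr)^\top\tau_w^{-1}\bigl(c(x)-c(x^*)\bigr).
\]

\begin{proposition}\label{prop:W}
Along every trajectory of \eqref{eq:dyn} with $v=0$,
\begin{equation}\label{eq:W}
\dot W=-\|\dot z\|^2+2\dot w^\top\bigl(c(x)-c(x^*)\bigr)\le-S+r(x).
\end{equation}
\end{proposition}

\subsection{The overall system}

The error $r$ depends on $x$ alone and vanishes at $x^*$, which is the only zero
of $d(\cdot,x^*)$. On a bounded set, a large multiple of \eqref{eq:V} therefore
absorbs all but an arbitrarily small part of it. This gives the convergence in the
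main result.

\begin{proposition}\label{prop:main}
Under assumptions (i) and (ii), the following hold.
\begin{itemize}
\item[(a)] The interconnected system \eqref{eq:dyn} is passive with port variables
$(\dot v,-\dot x)$ and storage $S$.
\item[(b)] For $v=0$, every KKT point is Lyapunov stable and every trajectory
converges to a KKT point. In particular, $x(t)$ converges to the solution $x^*$ of
\eqref{eq:problem}.
\item[(c)] If $v=0$ and $f$ has a positive definite Hessian at $x^*$, then
$S(t)=o(1/t)$.
\end{itemize}
\end{proposition}

Parts (a) and (b) contain \cite[Proposition~3.4]{source}, and part (c) is a
by-product. Passivity with multiple storage functions, as defined in
\cite{source}, asks for \eqref{eq:passive} only between successive entries into
the same mode. Part (a) gives it between any two times.

\begin{remark}
The statement in \cite{source} prints the interconnection as $u=-\tilde y+v$ with
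$v\in\R^p$. The closed loop written out in its proof
\cite[Appendix~D]{source} is \eqref{eq:dyn} with $v=0$, which corresponds to
$u=\tilde y+v$ with $v\in\R^n$. We follow the proof. With the printed sign,
$f=x^2/2$, $g=x$ and unit time constants give $\dot x=\mu-x$, $\dot\mu=x$, which
has unbounded positive solutions.
\end{remark}

\begin{remark}
Assumption (ii) is necessary for an unforced trajectory to have a limit $\bar z$.
In that case $\dot x$ and $\dot\lambda$ have limits, which must be zero. Moreover,
$g_i(\bar x)>0$ or $g_i(\bar x)<0<\bar\mu_i$ would give $\dot\mu_i$ a nonzero
limit. So $\bar z$ satisfies \eqref{eq:kkt}.
\end{remark}

\section{Application to building energy management}

In the case study of \cite[Section~4]{source}, the variable $x=(T,q)$ consists of
$N$ zone temperatures and a power supply. Up to an additive constant, the cost is
\[
f=\sum_{i=1}^N\gamma_i(T_i-T_i^{\rm ref})^2+\rho_1q^2+\rho_2q,
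\qquad\gamma_i,\rho_1>0 .
\]
The constraints are a balance equation $AT+b-q=0$ and comfort bounds
$T^{\min}\le T\le T^{\max}$.

\begin{proposition}
If $T^{\min}\le T^{\max}$, every trajectory of the primal-dual dynamics of this
problem converges to a KKT point, and the imbalance $AT+b-q$ is $o(t^{-1/2})$.
\end{proposition}

\begin{proof}
The feasible set is nonempty and compact and the constraints are affine, so (ii)
holds. The Hessian of $f$ is positive definite. Apply
Proposition~\ref{prop:main}, noting that $AT+b-q=\tau_\lambda\dot\lambda$.
\end{proof}

\section{Conclusions}

Passivity and convergence of the constrained primal-dual dynamics follow from two
derivative computations, one for the distance between trajectories and one for the
shifted Lagrangian. Both functions are $C^1$ and independent of the switching
mode, and the projection enters both computations only through \eqref{eq:nu}. For
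this reason no stability theory for hybrid or discontinuous systems is needed.

\section*{APPENDIX}

\subsection*{A. Proof of Proposition \ref{prop:inc}}

Let $e_j(x,\hat x)=c_j(\hat x)-c_j(x)-\nabla c_j(x)^\top(\hat x-x)$. Substituting
$\tau_x\dot x=-\nabla_x\Lag(z)-v$ and $\tau_w\dot w=c(x)+\nu$, and likewise for
$\hat z$, gives
\begin{align*}
\frac{d}{dt}\,\tfrac12\|z-\hat z\|^2
={}&-d(x,\hat x)-(v-\hat v)^\top(x-\hat x)\\
&-\sum_j\bigl[w_je_j(x,\hat x)+\hat w_je_j(\hat x,x)\bigr]
+(w-\hat w)^\top(\nu-\hat\nu).
\end{align*}
Each bracket is nonnegative: $e_j=0$ for an equality constraint, and
$e_j,w_j,\hat w_j\ge0$ for an inequality constraint. By \eqref{eq:nu}, the last
term equals $-w^\top\hat\nu-\hat w^\top\nu\le0$. \qed

\subsection*{B. Proof of Proposition \ref{prop:W}}

Since $\dot w^\top\nu=0$, we have $\dot w^\top c(x)=\dot w^\top\tau_w\dot w$. By
the chain rule,
\begin{align*}
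\dot W&=-\dot x^\top\tau_x\dot x+\dot w^\top c(x)-2\dot w^\top c(x^*)\\
&=-\dot x^\top\tau_x\dot x-\dot w^\top\tau_w\dot w
+2\dot w^\top\bigl(c(x)-c(x^*)\bigr).
\end{align*}
The first two terms add up to $-2S$. By completing the square, the last is at most
$\frac12\dot w^\top\tau_w\dot w+r(x)\le S+r(x)$. \qed

\subsection*{C. Proof of Proposition \ref{prop:main}}

\emph{(a) Passivity.} For $\delta>0$, write
$D_\delta z(t)=(z(t+\delta)-z(t))/\delta$. The shift $z(\cdot+\delta)$ is a
trajectory with input $v(\cdot+\delta)$. Integrating \eqref{eq:inc} for this pair
and dividing by $\delta^2$ gives
\begin{equation}\label{eq:shift}
\tfrac12\|D_\delta z(t_2)\|^2-\tfrac12\|D_\delta z(t_1)\|^2
\le-\int_{t_1}^{t_2}(D_\delta v)^\top D_\delta x\,dt .
\end{equation}
Let $\delta\downarrow0$. By \eqref{eq:dyn}, $x$ and $\lambda$ are $C^1$, so
$D_\delta x\to\dot x$ uniformly on $[t_1,t_2]$. Since $v$ is absolutely
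continuous, $D_\delta v\to\dot v$ in $L^1[t_1,t_2]$. Hence the right side of
\eqref{eq:shift} tends to $\int_{t_1}^{t_2}\dot v^\top(-\dot x)\,dt$.

As $D_\delta z(t)$ is the mean of $\dot z$ over $[t,t+\delta]$, the left side
tends to $S(t_2)-S(t_1)$, provided that each $\dot\mu_i$ is right continuous at
every time $t$. There are three cases.
\begin{itemize}
\item If $\mu_i(t)>0$ or $g_i(x(t))>0$, then $\tau_{\mu_i}\dot\mu_i=g_i(x)$ near
$t$.
\item If $g_i(x(t))=0$, continuity at $t$ follows from
$|\tau_{\mu_i}\dot\mu_i|\le|g_i(x)|$.
\item If $\mu_i(t)=0$ and $g_i(x(t))<0$, then $\dot\mu_i\le0$ near $t$. Since
$\mu_i\ge0$, both $\mu_i$ and $\dot\mu_i$ vanish on some interval $[t,t+\delta]$.
\end{itemize}

\medskip\noindent
\emph{(b) Convergence.} By \eqref{eq:inc}, the distance from $z(t)$ to any KKT
point is nonincreasing. So KKT points are stable, $z$ is bounded, and $x(t)$ stays
in a closed ball $B$.

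Fix $\varepsilon>0$. The set $\{x\in B:r(x)\ge\varepsilon\}$ is compact and omits
$x^*$, so $r(x)/d(x,x^*)$ is bounded on it by some $K\ge0$. Hence
$r(x)\le\varepsilon+Kd(x,x^*)$ on $B$, and \eqref{eq:V} and \eqref{eq:W} give
\begin{equation}\label{eq:key}
\frac{d}{dt}(KV+W)\le\varepsilon-S .
\end{equation}
Since $KV+W$ is bounded along the trajectory, $\inf_tS(t)\le\varepsilon$. As
$\varepsilon$ is arbitrary, $\inf_tS(t)=0$.

Choose times $t_k$ with $\dot z(t_k)\to0$, and pass to a subsequence along which
$z(t_k)\to\bar z$. Then $\bar\mu\ge0$, $\nabla_x\Lag(\bar z)=0$ and
$\nu(t_k)\to-c(\bar x)$. In the limit, the first two relations of \eqref{eq:nu}
become $h(\bar x)=0$, $g(\bar x)\le0$ and $\bar\mu^\top g(\bar x)=0$. Thus
$\bar z$ is a KKT point. The distance $\|z(t)-\bar z\|$ is therefore
nonincreasing, and its infimum is zero, so $z(t)\to\bar z$.

\medskip\noindent
\emph{(c) Rate.} Near $x^*$ we have $d(x,x^*)\ge\alpha|x-x^*|^2$ for some
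$\alpha>0$, while $r(x)=O(|x-x^*|^2)$ because $c$ is $C^1$. So $r(x)/d(x,x^*)$ is
bounded on all of $B\setminus\{x^*\}$, and \eqref{eq:key} holds with
$\varepsilon=0$. Hence $S$ is integrable on $[0,\infty)$. By (a) it is
nonincreasing, so $tS(t)\le2\int_{t/2}^\infty S(s)\,ds\to0$. \qed

\begin{thebibliography}{99}
\small

\bibitem{kose} T.~Kose, ``Solutions of saddle value problems by differential
equations,'' \emph{Econometrica}, vol.~24, pp.~59--70, 1956.

\bibitem{ahu} K.~J. Arrow, L.~Hurwicz, and H.~Uzawa, \emph{Studies in Linear and
Non-Linear Programming}. Stanford University Press, 1958.

\bibitem{fp} D.~Feijer and F.~Paganini, ``Stability of primal-dual gradient
dynamics and applications to network optimization,'' \emph{Automatica}, vol.~46,
no.~12, pp.~1974--1981, 2010.

\bibitem{cmc} A.~Cherukuri, E.~Mallada, and J.~Cort\'es, ``Asymptotic convergence
of constrained primal-dual dynamics,'' \emph{Systems \& Control Letters},
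vol.~87, pp.~10--15, 2016.

\bibitem{goebel} R.~Goebel, ``Stability and robustness for saddle-point dynamics
through monotone mappings,'' \emph{Systems \& Control Letters}, vol.~108,
pp.~16--22, 2017.

\bibitem{hauswirth} A.~Hauswirth, L.~Ortmann, S.~Bolognani, and F.~D\"orfler,
``Limit behavior and the role of augmentation in projected saddle flows for convex
optimization,'' arXiv:2010.09496, 2020.

\bibitem{you} P.~You, Y.~Liu, and E.~Mallada, ``A function-centric analysis of
saddle flow dynamics: Stability and algorithm design,'' arXiv:2409.05290, 2024.

\bibitem{cmlc} A.~Cherukuri, E.~Mallada, S.~Low, and J.~Cort\'es, ``The role of
convexity in saddle-point dynamics: Lyapunov function and robustness,''
\emph{IEEE Transactions on Automatic Control}, vol.~63, no.~8, pp.~2449--2464,
2018.

\bibitem{source} K.~C. Kosaraju, V.~Chinde, R.~Pasumarthy, A.~Kelkar, and N.~M.
Singh, ``Stability analysis of constrained optimization dynamics via passivity
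techniques,'' arXiv:1708.03212, 2017.

\bibitem{kks} Y.~Kawano, K.~C. Kosaraju, and J.~M.~A. Scherpen, ``Krasovskii and
shifted passivity based control,'' arXiv:1907.07420, 2019.

\bibitem{nied} S.~K. Niederl\"ander, ``On the Arrow--Hurwicz differential system
for linearly constrained convex minimization,'' arXiv:2301.00177, 2023.

\bibitem{venets} V.~I. Venets, ``Continuous algorithms for solution of convex
optimization problems and finding saddle points of convex-concave functions with
the use of projection operations,'' \emph{Optimization}, vol.~16, pp.~519--533,
1985.

\bibitem{flam} S.~D. Fl{\aa}m and A.~Ben-Israel, ``Approximating saddle points as
equilibria of differential inclusions,'' \emph{Journal of Mathematical Analysis
and Applications}, vol.~141, no.~1, pp.~264--277, 1989.

\bibitem{rock} R.~T. Rockafellar, ``Saddle-points and convex analysis,'' in
\emph{Differential Games and Related Topics}. North-Holland, 1971.

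\bibitem{stegink} T.~Stegink, C.~De~Persis, and A.~van~der Schaft, ``A unifying
energy-based approach to stability of power grids with market dynamics,''
\emph{IEEE Transactions on Automatic Control}, vol.~62, no.~6, pp.~2612--2622,
2017.

\bibitem{brezis} H.~Br\'ezis, \emph{Op\'erateurs maximaux monotones et
semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{mm} M.~Malisoff and F.~Mazenc, \emph{Constructions of Strict Lyapunov
Functions}. Springer, 2009.

\bibitem{opial} Z.~Opial, ``Weak convergence of the sequence of successive
approximations for nonexpansive mappings,'' \emph{Bulletin of the American
Mathematical Society}, vol.~73, pp.~591--597, 1967.

\bibitem{bm} R.~K. Brayton and J.~K. Moser, ``A theory of nonlinear networks.~I,''
\emph{Quarterly of Applied Mathematics}, vol.~22, no.~1, pp.~1--33, 1964.

\bibitem{boyd} S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}. Cambridge
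University Press, 2004.

\end{thebibliography}
\end{document}
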